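# B-convexity and Γ-limits of infinite dimensional vector valued functionals

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Γ-limits, in the sense of epigraphs, of integral functionals on $W^{1,p}(\Omega;\mathbb R^N)$, $\Omega\subset\mathbb R^d$, $1<p<\infty$, under uniform $p$-growth conditions. The values lie in a separable Banach space $Y$ ordered by a closed convex pointed cone, whose interior may be empty. If $Y$ is B-convex, every limit is described by countably many scalar integral inequalities, obtained from linear scalarizations with varying weights. In particular its values are convex. If the cone is normal and $d,N\ge2$, this property characterizes B-convexity. Under the same assumptions, in every space which is not B-convex we can prescribe the solutions of a weighted limit problem. Up to additive constants, they can form any compact set of uniformly Lipschitz functions paired with values in a finite dimensional subspace of a fixed hyperplane. We also give the exact condition for cones which are not normal.

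**Keywords** Vector optimization · Γ-convergence · Integral representation · B-convexity

**Mathematics Subject Classification (2020)** 49J45 · 46B07 · 90C29

## 1 Introduction

In [14, 15] Oppezzi and Rossi introduced $\Gamma_C$-convergence for functions with values in a space ordered by a cone $C$. In [15] they studied the stability of minima when this space is infinite dimensional. Their results assume that a vector valued limit exists and that $C$ has nonempty interior.

In the scalar theory the existence of the limit is a theorem. Every sequence of integral functionals with uniform $p$-growth has a Γ-convergent subsequence, and the limit is again an integral (see [4, 5, 7]). Here we determine what remains of this theorem of De Giorgi, Buttazzo and Dal Maso when the values lie in a separable Banach space $Y$. Limits of epigraphs always exist along subsequences, but they are set valued, and the problem is to describe them.

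The answer depends on whether $Y$ is B-convex, that is, whether it fails to contain the spaces $\ell^1_m$ uniformly. If $Y$ is B-convex, we prove in Theorem 3.2 that every limit has the form
$$\mathcal F(u)=\Big\{y\in Y:\ \lambda_i(y)\ge\int_\Omega g_i(x,\nabla u)\,dx\quad\forall i\in\mathbb N\Big\},$$
where the integrals are scalar Γ-limits of linear scalarizations. Neither convexity of the integrands nor interior points of $C$ are needed, so the positive cone of $L^s(0,1)$, $1<s<\infty$, is covered. The weights must be allowed to vary along the sequence, even in Hilbert space (Example 3.3).

If $Y$ is not B-convex, $C$ is normal and $d,N\ge2$, both the integral structure and the convexity are lost. On a set of uniformly Lipschitz functions, any lower semicontinuous functional which is Lipschitz with respect to $\|\nabla u\|_1$ occurs as a scalarization of a limit. Solution sets can be prescribed as well (Corollary 3.10). For $Y=C[0,1]$ we prescribe the whole set $\mathcal F(u)$, under similar restrictions (Theorem 3.11). The integrands used are simple: a scalar quasiconvex function times a fixed vector, plus an affine term. Theorem 3.12 combines the two sides in a necessary and sufficient condition which does not require normality.

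Convexity produced by integration goes back to Lyapunov; see [19] for Banach spaces and [17] for variational problems with Banach space valued integral constraints. These results concern a fixed integrand. The role of B-convexity was found for limits of Riemann sums (see [10, Appendix] and [11]). Our Lemma 3.1 combines that idea with Maurey's sampling argument and De Giorgi's cut-off method. The closest universality result we know is [6], where general nonlocal quadratic forms are obtained from elasticity functionals with unbounded coefficients. Here the growth constants are uniform and the limits need not be convex. Our construction stores bits in two incompatible wells, as in [2], and checks them with the long code [3]. Lemma 3.6 is a linear version of the assignment testers of [8].

The universality results concern functions with a common Lipschitz bound and values generated by a bounded finite dimensional set. The growth constants depend on these bounds. We do not characterize the limits which correspond to given growth constants.

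## 2 Preliminaries and definitions

Throughout, $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz open set, normalized so that $|\Omega|=1$, and $1<p<\infty$. We endow $X=W^{1,p}(\Omega;\mathbb R^N)$ with the $L^p$ distance and put
$$X_R=\{u\in X:\|\nabla u\|_\infty\le R\}.$$
We denote by $Y$ a separable real Banach space and by $C\subset Y$ a closed convex pointed cone. We fix $e\in C$ with $\|e\|=1$.

**Definition 2.1** We write $y\le y'$ iff $y'-y\in C$. For $A\subset Y$, we denote by $\min_CA$ the set of minimal points of $A$. The cone is *normal* iff there is $c$ such that $0\le y\le y'$ implies $\|y\|\le c\|y'\|$. We put
$$C^*=\{\lambda\in Y^*:\lambda\ge0\text{ on }C\},\qquad K=\{\lambda\in C^*:\|\lambda\|\le1\},$$
$$q(y)=\operatorname{dist}(y,-C)=\max_{\lambda\in K}\lambda(y).$$
A functional is *strictly positive* iff it is positive on $C\setminus\{0\}$.

The function $q$ is sublinear and $q\le\|\cdot\|$. The set $K$ is compact and metrizable in the weak* topology. If $(\mu_i)_{i\ge1}$ is dense in $K$, then $\lambda_0=\sum_i2^{-i}\mu_i\in K$ is strictly positive. We keep $\lambda_0$ fixed.

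**Definition 2.2** For $\alpha,\beta>0$, let $\mathcal I(\alpha,\beta)$ be the class of Bochner integrals
$$F(u)=\int_\Omega f(x,\nabla u)\,dx,\qquad u\in X,$$
where $f:\Omega\times\mathbb R^{N\times d}\to Y$ is measurable in $x$, continuous in $\xi$, and
$$\|f(x,\xi)\|\le\beta(1+|\xi|^p),\qquad \operatorname{dist}\big(f(x,\xi)-\alpha|\xi|^pe,\ C\big)\le\beta(1+|\xi|).$$
A sequence has *uniform growth* iff it lies in a single class $\mathcal I(\alpha,\beta)$. We call $f$ *$C$-convex* (*$C$-quasiconvex*) iff $\lambda\circ f(x,\cdot)$ is convex (quasiconvex in the sense of Morrey) for every $\lambda\in C^*$.

If $C$ is normal and $e\in\operatorname{int}C$, these conditions are equivalent, up to a change of constants, to
$$(\alpha|\xi|^p-\beta)e\le f(x,\xi)\le\beta(1+|\xi|^p)e.$$
In every case they imply
$$\lambda(f(x,\xi))\ge\alpha\lambda(e)|\xi|^p-\beta\|\lambda\|(1+|\xi|)\qquad\forall\lambda\in C^*.\tag{1}$$
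Thus an upper bound on $\lambda_0(F(u))$ gives a bound on $\|\nabla u\|_p$.

**Definition 2.3** A sequence $F_n:X\to Y$ *Γ-converges* to $\mathcal F:X\rightrightarrows Y$ iff the epigraphs $\{(u,y):F_n(u)\le y\}$ converge in $X\times Y$, in the sense of Kuratowski, to
$$\operatorname{gr}\mathcal F=\{(u,y):y\in\mathcal F(u)\}.$$
Here $Y$ carries its norm topology.

**Remark 2.4** Since $X\times Y$ is separable, every sequence has a Γ-convergent subsequence (apply [7, Theorem 8.5] to indicator functions). The following facts come directly from the definitions.

- If $\operatorname{int}C\ne\emptyset$ and $F_n$ $\Gamma_C$-converges to $F$ in the sense of [15, Definition 2.7], then $\mathcal F(u)=F(u)+C$.
- Under uniform growth, (1) and Rellich's theorem show that $F_n(X)+C$ converges to $\mathcal F(X)$ in the sense of Kuratowski.
- If $e\in\operatorname{int}C$, the scalar functionals $\inf\{t:F_n(u)\le te\}$ Γ-converge to $\inf\{t:te\in\mathcal F(u)\}$.

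**Definition 2.5** Let $\varepsilon_i$ be independent uniform signs. The pair $(Y,C)$ is *B-convex* iff
$$r_m:=\sup_{\|y_1\|,\dots,\|y_m\|\le1}\ \frac1m\,\mathbb E\,q\Big(\sum_{i=1}^m\varepsilon_iy_i\Big)\longrightarrow0 .$$

**Remark 2.6** A B-convex Banach space has Rademacher type greater than $1$ [16], so it forms a B-convex pair with every cone. If $C$ is normal, then $\|y\|\le c(q(y)+q(-y))$, and uniform copies of $\ell_m^1$ prevent $r_m\to0$. Hence, for a normal cone, $(Y,C)$ is B-convex iff $Y$ is.

By symmetrization, if $Z_1,\dots,Z_m$ are independent simple random vectors with $\|Z_i\|\le b$, then
$$\mathbb E\,q\Big(\sum_{i=1}^m(Z_i-\mathbb EZ_i)\Big)\le2b\,m\,r_m.\tag{2}$$

We now recall four known results.

**Theorem 2.7**

(i) ([5], [4, Theorem 12.5]) Let the scalar Carathéodory integrands $g_n$ satisfy $\alpha|\xi|^p-\beta\le g_n\le\beta(1+|\xi|^p)$. Then a subsequence of $\int_\Omega g_n(x,\nabla u)$ Γ-converges on $X$ to $\int_\Omega g(x,\nabla u)$, where $g$ is a quasiconvex Carathéodory integrand with the same bounds.

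(ii) ([13, Theorem 1]) For every $t>0$ there is $\gamma>0$ with the following property. Let $A\subset[-1,1]^m$. Suppose that there is no set of $s$ coordinates, with levels $h_i$, on which the system $\varepsilon_i(a_i-h_i)\ge\gamma$ has a solution $a\in A$ for every choice of signs. Then $A$ has a $t$-net for the norm $(\frac1m\sum a_i^2)^{1/2}$ whose cardinality is bounded in terms of $s$ and $t$ only.

(iii) (Sauer–Shelah lemma, [18]) If $A\subset\{\pm1\}^m$ has more than $\sum_{i<s}\binom mi$ elements, then its projection on some set of $s$ coordinates is onto.

(iv) ([9]) There is an absolute constant $c_0$ with the following property. Let $\{0,1\}^n$ carry the uniform probability and let $B:\{0,1\}^n\to\{\pm1\}$. Suppose that the squares of the Fourier–Walsh coefficients of $B$ of degree at least $2$ have sum at most $\delta$. Then, outside a set of probability at most $c_0\delta$, $B(\sigma)$ coincides with a constant or with one of the functions $\pm(2\sigma_j-1)$.

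## 3 Representation of Γ-limits and universality in the non B-convex case

We begin by showing that the values of a functional near a given function form an almost convex set, uniformly in the functional.

**Lemma 3.1** *Assume that $(Y,C)$ is B-convex or that $\min\{d,N\}=1$. Given $u\in X$ and $\alpha,\beta,R,\eta>0$, there is $\delta>0$ with the following property. For every $F\in\mathcal I(\alpha,\beta)$ and every*
$$z\in\operatorname{conv}\{F(v):\ \|v-u\|_p<\delta,\ \|\nabla v\|_p^p\le R\}$$
*there is $w\in X$ such that $\|w-u\|_p<\eta$ and $q(F(w)-z)<\eta$.*

*Proof* Let $(Y,C)$ be B-convex. Choose $k$ with $2\beta(1+R)r_k<\eta/4$. We sample $k$ times from the convex combination which defines $z$. By (2) we obtain $v_1,\dots,v_k$, satisfying the bounds in the statement, such that
$$q\Big(\frac1k\sum_lF(v_l)-z\Big)<\frac\eta4.\tag{3}$$
The measure $\mu=(1+|\nabla u|^p+\sum_l|\nabla v_l|^p)\,dx$ on $\Omega$ has mass at most $M:=1+\|\nabla u\|_p^p+kR$. Choose $m$ with $4\beta Mr_m<\eta/4$. Then choose $h>0$ such that
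$$\beta\int_H(2+|\nabla u|^p)\,dx+\beta|H|^{1-1/p}R^{1/p}<\frac\eta4\qquad\text{whenever }H\subset\Omega,\ |H|\le mh^d.\tag{4}$$

Let $0<\theta<1/2$. By averaging over translations, we find a cubic grid of side $h$ such that the set $\Sigma$ of points within distance $\theta h$ of its hyperplanes satisfies $\mu(\Sigma)\le2d\theta M$. In this proof all cubes are intersected with $\Omega$.

Let $H$ be the union of the cubes whose $\mu$-measure exceeds $M/m$. Then $|H|\le mh^d$. Since $q(-f(x,\xi))\le\beta(1+|\xi|)$, (4) and Hölder's inequality give
$$q\Big(\int_Hf(x,\nabla u)-\frac1k\sum_l\int_Hf(x,\nabla v_l)\Big)<\frac\eta4.\tag{5}$$

We collect the other cubes in groups, closing a group as soon as its measure exceeds $M/m$. This gives sets $A_1,\dots,A_m$, possibly empty, with $\mu(A_i)\le2M/m$. Choose the indices $l(i)\in\{1,\dots,k\}$ independently and uniformly. By (2), with $b=2\beta M/m$, some choice satisfies
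$$q\Big(\sum_i\int_{A_i}f(x,\nabla v_{l(i)})-\frac1k\sum_l\int_{\Omega\setminus H}f(x,\nabla v_l)\Big)<\frac\eta4.\tag{6}$$

Let $\zeta$ be the distance from the hyperplanes of the grid, divided by $\theta h$ and truncated at $1$. Put $w=u+\zeta(v_{l(i)}-u)$ on $A_i$ and $w=u$ on $H$. Then $w\in X$ and $\|w-u\|_p^p\le k\delta^p$. Since $\zeta=1$ outside $\Sigma$,
$$\Big\|F(w)-\int_Hf(x,\nabla u)-\sum_i\int_{A_i}f(x,\nabla v_{l(i)})\Big\|\le c(p)\beta\big(2d\theta M+(\theta h)^{-p}k\delta^p\big).$$
We choose first $\theta$ and then $\delta$ so that the right hand side is less than $\eta/4$ and $k\delta^p<\eta^p$. These choices do not depend on $F$ or $z$. Adding (3), (5) and (6) gives the assertion.

Now let $\min\{d,N\}=1$. Take $\delta=\eta$ and write $z=\sum_l\theta_lF(v_l)$. In this case quasiconvex functions are convex, so they satisfy Jensen's inequality for $\nu_x=\sum_l\theta_l\delta_{\nabla v_l(x)}$. By the characterization of gradient Young measures in [12], $\nu$ is generated by the gradients of a sequence $w_j\rightharpoonup\sum_l\theta_lv_l$ with $|\nabla w_j|^p$ equi-integrable.

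For each $t$, the map $x\mapsto f(x,\cdot)$ is Bochner integrable with values in $C(\{|\xi|\le t\};Y)$. In this separable space the functions with finite dimensional range are dense. Together with equi-integrability, this gives $F(w_j)\to z$ in norm. We take $w=w_j$ with $j$ large. □

**Theorem 3.2** *Let $(F_n)$ have uniform growth and Γ-converge to $\mathcal F$. Assume that $(Y,C)$ is B-convex, or that $\min\{d,N\}=1$, or that the integrands are $C$-convex. Then there are a subsequence, functionals $\lambda_i^n,\lambda_i\in C^*$ with $\lambda_i(e)>0$, and quasiconvex integrands $g_i$ with $p$-growth, $i\in\mathbb N$, such that*

- *for every $i$, $\lambda_i^n\to\lambda_i$ in the weak\* topology and $\lambda_i^n\circ F_n$ Γ-converges to $\int_\Omega g_i(x,\nabla u)\,dx$;*
- *for every $u\in X$,*
$$\mathcal F(u)=\Big\{y\in Y:\ \lambda_i(y)\ge\int_\Omega g_i(x,\nabla u)\,dx\quad\forall i\in\mathbb N\Big\}.\tag{7}$$

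*Proof* For $C$-convex integrands the conclusion of Lemma 3.1 holds with $\delta=\eta$: we take for $w$ the corresponding convex combination of functions. So we may use that lemma in all three cases.

Let $(u,y)\notin\operatorname{gr}\mathcal F$. There is $r>0$ such that, for all large $n$,
$$q(F_n(w)-y)\ge2r\qquad\text{whenever }\|w-u\|_p<r.$$
By (1), we can choose $t>0$ such that $t\lambda_0(F_n(v)-y)\ge-r/2$ for all $n$ and $v$. Next choose $R>\|\nabla u\|_p^p$ such that
$$t\alpha\lambda_0(e)s^p-(1+t)(\beta+\beta s+\|y\|)\ge r/2\qquad\text{for }s\ge R^{1/p}.\tag{8}$$

Let $\delta$ be given by Lemma 3.1 with $\eta=r$, and let $A_n$ be the convex hull in that lemma for $F=F_n$. By sublinearity, $q(z-y)\ge r$ for all $z\in A_n$ and large $n$. Thus $y$ has distance at least $r$ from the nonempty convex set $A_n+C$. By separation there is $\mu^n\in K$ with $\mu^n(z-y)\ge r$ on $A_n$.

Put $\lambda^n=\mu^n+t\lambda_0$. For large $n$,
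$$\lambda^n(F_n(v)-y)\ge r/2\qquad\text{whenever }\|v-u\|_p<\delta.$$
If $\|\nabla v\|_p^p\le R$, this follows from the choice of $t$. Otherwise it follows from (1) and (8). Since $\|\lambda^n\|\le1+t$, there is an open neighborhood $V$ of $(u,y)$ such that, for large $n$,
$$\lambda^n(F_n(v)-y')\ge r/4\qquad\forall(v,y')\in V.\tag{9}$$

Countably many of these neighborhoods $V_i$ cover the complement of $\operatorname{gr}\mathcal F$. Let $(\lambda_i^n)_n$ be the corresponding sequences. Each is bounded, and $\lambda_i^n(e)$ is bounded away from $0$. By (1), Theorem 2.7(i) applies to $\lambda_i^n\circ F_n$. A diagonal argument gives the first assertion.

By (9), every point of $V_i$ violates the $i$-th inequality in (7). Conversely, let $y\in\mathcal F(u)$ and take $u_n\to u$, $y_n\to y$ with $F_n(u_n)\le y_n$. Then, for every $i$,
$$\int_\Omega g_i(x,\nabla u)\,dx\le\liminf_n\lambda_i^n(F_n(u_n))\le\lim_n\lambda_i^n(y_n)=\lambda_i(y).\qquad\square$$

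**Example 3.3** Let $Y=\mathbb R\times\ell^2$, $C=\{(t,z):t\ge\|z\|\}$ and $e=(1,0)$. This cone is normal and has nonempty interior and a weakly compact base, as required in [15]. Let $(e_n)$ be orthonormal in $\ell^2$, and let $\ell(u)=\int_\Omega h\,\partial_1u^1$ with $0\ne h\in L^\infty(\Omega)$. The $C$-convex functionals $F_n(u)=(\|\nabla u\|_p^p,\ \ell(u)e_n)$ Γ-converge to
$$\mathcal F(u)=\Big\{(t,z):\ t\ge\|\nabla u\|_p^p+\sqrt{\|z\|^2+\ell(u)^2}\Big\}.$$
When $\ell(u)\neq0$ this set is not a translate of $C$, so no subsequence $\Gamma_C$-converges. For fixed $\lambda\in C^*$, the Γ-limit of $\lambda\circ F_n$ is $\lambda(e)\|\nabla u\|_p^p$, which does not depend on $h$. Hence fixed weights do not determine $\mathcal F$.

To treat the remaining case we need three lemmas. The first finds copies of $\ell_m^1$ whose norm is detected by almost equal positive functionals.

**Lemma 3.4** *If $(Y,C)$ is not B-convex, there are $\gamma>0$ and a strictly positive $\bar\lambda\in K$ with the following property. For every weak\* neighborhood $U$ of $\bar\lambda$ in $K$ and every $m$, there is a linear map $S:\ell_m^1\to Y$, $\|S\|\le1$, such that*
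$$\forall a\in\ell_m^1\quad\exists\lambda\in U:\qquad\lambda(Sa)\ge\gamma\|a\|_1.$$

*Proof* We say that $U\subset K$ *shatters* vectors $y_1,\dots,y_m$ of the unit ball *with margin $\gamma$* iff the system $\varepsilon_i\lambda(y_i)\ge\gamma$ has a solution $\lambda\in U$ for every choice of signs. In that case $Sa=\sum_ia_iy_i$ has the required property.

There is $\gamma_0>0$ for which arbitrarily large families in the unit ball admit levels $h_i$ such that all the systems $\varepsilon_i(\lambda(y_i)-h_i)\ge\gamma_0$ are solvable in $K$. Otherwise, by Theorem 2.7(ii), the sets $\{(\lambda(y_i))_{i\le m}:\lambda\in K\}$ would have $t$-nets of cardinality at most $k(t)$, independent of $m$ and of the vectors. This would give $r_m\le t+k(t)/\sqrt m$ for every $t>0$, hence $r_m\to0$.

The levels lie in $[-1,1]$, so after passing to subfamilies we may assume that they differ by at most $\gamma_0$. Using the vectors $(y_{2i}-y_{2i-1})/2$, we see that $K$ shatters arbitrarily large families with margin $\gamma_1=\gamma_0/2\le1$.

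We claim that, for some $\lambda'\in K$, the same holds for every neighborhood of $\lambda'$. If not, $K$ is covered by finitely many sets $U_1,\dots,U_k$, none of which shatters $s$ vectors with margin $\gamma_1$, for some $s$. Take $m$ vectors shattered by $K$, where $2^m/k>\sum_{i<s}\binom mi$. One of the $U_l$ realizes at least $2^m/k$ sign patterns. This contradicts Theorem 2.7(iii).

Finally put $\kappa=\gamma_1/4$ and $\bar\lambda=(1-\kappa)\lambda'+\kappa\lambda_0$. Every neighborhood of $\bar\lambda$ contains $(1-\kappa)U'+\kappa\lambda_0$ for some neighborhood $U'$ of $\lambda'$. It therefore shatters arbitrarily large families with margin $(1-\kappa)\gamma_1-\kappa\ge\gamma_1/2=:\gamma$. □

The second lemma stores a bit in a cube. For $d,N\ge2$, let $J\in\mathbb R^{N\times d}$ have entries $J_{12}=1$, $J_{21}=-1$ and all others zero. Put $\omega(\xi)=\operatorname{dist}(\xi,\{0,J\})$, and let $W$ be the quasiconvex envelope of $\omega+\omega^p$. Then $W$ is continuous and nonnegative, $W(0)=W(J)=0$, and
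$$2^{1-p}|\xi|^p-|J|^p\le W(\xi)\le c(1+|\xi|^p).$$

**Lemma 3.5** *There is $c=c(d,N,p)$ such that, for every cube $Q$ and every $u\in W^{1,p}(Q;\mathbb R^N)$,*
$$\operatorname{dist}\Big(\frac1{|Q|}\int_Q\partial_2u^1\,dx,\ \{0,1\}\Big)\le\frac c{|Q|}\int_QW(\nabla u)\,dx .$$

*Proof* By scaling we assume $|Q|=1$. Let $A=\{|\nabla u-J|<|\nabla u|\}$, so that $|\nabla u-1_AJ|=\omega(\nabla u)$. The symmetrized gradient of $(u^1,u^2,0,\dots,0):Q\to\mathbb R^d$ is then bounded by $\omega(\nabla u)$. By Korn's inequality in $L^p$, there is $\kappa\in\mathbb R$ with $\int_Q|\partial_2u^1-\kappa|^p\le c\int_Q\omega(\nabla u)^p$. Hence
$$2^{-p}\min\{|A|,1-|A|\}\le\int_Q|1_A-\kappa|^p\le c\int_Q\omega(\nabla u)^p.$$
Moreover $\big|\int_Q\partial_2u^1-|A|\big|\le\int_Q\omega(\nabla u)$. This proves the inequality with $\omega+\omega^p$ in place of $W$.

The left hand side is weakly continuous on $W^{1,p}$. By the relaxation theorem [1], $\int_QW(\nabla u)$ is the sequentially weakly lower semicontinuous envelope of $\int_Q(\omega+\omega^p)(\nabla u)$. The assertion follows. □

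The third lemma selects one item from an arbitrarily long list by linear tests on bits. Its constants do not depend on the length of the list. Points of finite probability spaces are assumed to have positive weight.

**Lemma 3.6** *There is an absolute constant $c$ with the following property. Let $I$ be a finite probability space and let $h_1,\dots,h_n\in[0,1]^I$. Then there are a finite probability space $V$, words $s^1,\dots,s^n\in\{0,1\}^V$, an affine map $T:L^1(V)\to\ell_m^1$ for some $m$, and a linear map $D:L^1(V)\to L^1(I)$ such that*

(a) *$T$ and $D$ are $c$-Lipschitz and $\|T0\|_1\le c$;*

(b) *$Ts^j=0$ and $Ds^j=h_j$ for every $j$;*

(c) *for every $s\in L^1(V)$,*
$$\min_j\|Ds-h_j\|_{L^1(I)}\le c\big(\|Ts\|_1+\|\operatorname{dist}(s,\{0,1\})\|_{L^1(V)}\big).$$

*Proof* Choose $i\in I$ according to its weight and, independently, $\sigma\in\{0,1\}^n$ uniformly. Obtain $\sigma'$ from $\sigma$ by flipping each coordinate $j$ independently with probability $h_j(i)$. Then $\sigma'$ is also uniform. Let $(\Theta,\mathbb P)$ be the probability space of the triples $\theta=(i,\sigma,\sigma')$ which occur.

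Let $V$ be the disjoint union of $\{0,1\}^n$ and two copies of $\Theta$, each carrying one third of the mass. We write $s\in L^1(V)$ as $s=(b,t,t')$. Let $Hb(\sigma)$ be the expectation of $b$ after each coordinate of $\sigma$ has been independently resampled with probability $1/2$. The operator $H$ is a contraction of $L^1$ and multiplies Walsh functions of degree $k$ by $2^{-k}$.

We define $Ds(i)=\mathbb E[t\mid i]$, and we let $Ts$ have the coordinates
$$2^{-n}\Big(Hb(\sigma)-\tfrac12b(\sigma)-\tfrac14\Big),\qquad\sigma\in\{0,1\}^n,$$
$$\mathbb P(\theta)\big(b(\sigma)+b(\sigma')-t(\theta)-2t'(\theta)\big),\qquad\theta\in\Theta.$$
Property (a) holds because $\sigma$ and $\sigma'$ are uniform. Property (b) holds for the words
$$s^j:\qquad b=\sigma_j,\quad t=|\sigma_j-\sigma_j'|,\quad t'=\sigma_j\sigma_j'.$$

By (a) and rounding, it suffices to prove (c) for $s\in\{0,1\}^V$. The left hand side of (c) is then at most $1$. Put $\eta=\|Ts\|_1$ and $B=2b-1$. We have $\mathbb E|HB-B/2|\le2\eta$, hence $|\mathbb EB|\le4\eta$. Let $\delta$ be the sum of the squared coefficients of $B$ of degree at least $2$. Then
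$$\tfrac14\delta-\tfrac12(\mathbb EB)^2\le\mathbb E\big[B\,(B/2-HB)\big]\le2\eta,$$
so $\delta\le16\eta$.

We apply Theorem 2.7(iv). If $B$ is close to a constant, then $1-32c_0\eta\le|\mathbb EB|\le4\eta$. In this case $\eta$ is bounded below by an absolute constant, and (c) holds.

Otherwise, for some $j$, $b$ coincides with $\sigma_j$ or with $1-\sigma_j$ outside a set of probability at most $16c_0\eta$. The number $b(\sigma)+b(\sigma')-t-2t'$ is an integer, so it vanishes outside a set of probability at most $\eta$. Where it vanishes, $t=|b(\sigma)-b(\sigma')|$. Therefore
$$\|Ds-h_j\|_{L^1(I)}\le\mathbb P\big(t\ne|\sigma_j-\sigma_j'|\big)\le(1+32c_0)\eta.\qquad\square$$

We now express these tests by integrals. We call a map $A$ from $X$ to a normed space *$c$-affine* iff
$$A(u)=A_0+\int_\Omega A_1(x)\nabla u\,dx,$$
where $A_1$ is a simple operator valued function and $\|A_0\|,\|A_1(x)\|\le c$. We denote by $\Pi_n$ the operator of averaging on the nonempty sets $\Omega\cap Q$, where $Q$ is an open dyadic cube of side $2^{-n}$.

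**Proposition 3.7** *Let $d,N\ge2$, $R>0$, and let $Y_0\subset Y$ be a finite dimensional subspace. There is $c=c(d,N,p,R,Y_0)$ with the following property. For every $n$, every $v_1,\dots,v_n\in X_R$ and every $z_1,\dots,z_n\in Y_0$ with $\|z_j\|\le R$, there are*

- *a functional $P(u)=\int_\Omega\varphi(x,\nabla u)\,dx$, with $\varphi\ge0$ quasiconvex and $c^{-1}|\xi|^p-c\le\varphi\le c(1+|\xi|^p)$,*
- *$c$-affine maps $a:X\to\ell_m^1$, for some $m$, and $Z:X\to Y_0$,*

*such that:*

(a) *for every $j$ there is $w_j\in X$ with $\|w_j-v_j\|_\infty\le c2^{-n}$, $P(w_j)=0$, $a(w_j)=0$ and $Z(w_j)=z_j$;*

(b) *for every $u\in X$ there is $j$ with*
$$\|\Pi_n(\nabla u-\nabla v_j)\|_1+\|Z(u)-z_j\|\le c\big(P(u)+\|a(u)\|_1\big).$$

*Proof* Fix a basis $y^1,\dots,y^k$ of $Y_0$ whose coordinate functionals have norm at most $1$. Let $I=I'\sqcup\{1,\dots,k\}$, where an element of $I'$ consists of a cell $A$ of $\Pi_n$ and one of the $Nd$ matrix entries. We give such an element the weight $\pi_i=|A|/(Nd+k)$, and we give each of $1,\dots,k$ the weight $1/(Nd+k)$.

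For $i\in I'$, let $\ell_i(u)$ be the average of the chosen entry of $\nabla u$ on the chosen cell. Let $z_j^l$ be the coordinates of $z_j$. We apply Lemma 3.6 to
$$h_j(i)=\frac12+\frac{\ell_i(v_j)}{2R}\quad(i\in I'),\qquad h_j(l)=\frac12+\frac{z_j^l}{2R}\quad(1\le l\le k).$$

Cut $\Omega$ by parallel hyperplanes into open sets $\Omega_\nu$, $\nu\in V$, whose measures are the weights of $V$. In each $\Omega_\nu$ choose a finite family $\mathcal Q_\nu$ of disjoint dyadic cubes, of side at most $2^{-n}$, which covers at least half of its measure. Let $Q'$ be the cube concentric with $Q$ and of half its side. Put
$$s_Q(u)=\frac1{|Q'|}\int_{Q'}\partial_2u^1\,dx,\qquad s_\nu(u)=\frac{\sum_{Q\in\mathcal Q_\nu}|Q|\,s_Q(u)}{\sum_{Q\in\mathcal Q_\nu}|Q|},\qquad s(u)=(s_\nu(u))_{\nu\in V}.$$
Then
$$\sum_Q|Q|\,|s_Q(u)|\le2^d\|\nabla u\|_1,\qquad\|s(u)\|_{L^1(V)}\le2^{d+1}\|\nabla u\|_1.\tag{10}$$

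Let $a(u)$ consist of the three blocks
$$\Big(|Q|\big(s_Q(u)-s_\nu(u)\big)\Big)_{\nu\in V,\,Q\in\mathcal Q_\nu},\qquad Ts(u),\qquad\Big(\pi_i\Big(Ds(u)(i)-\frac12-\frac{\ell_i(u)}{2R}\Big)\Big)_{i\in I'},$$
and let
$$Z(u)=R\sum_{l=1}^k\big(2Ds(u)(l)-1\big)y^l.$$
The constant terms of these maps are uniformly bounded. Estimate (10) holds for any integrable matrix field in place of $\nabla u$. So, by Lemma 3.6(a), their linear parts are uniformly bounded operators on $L^1(\Omega;\mathbb R^{N\times d})$, with simple kernels. Thus $a$ and $Z$ are $c$-affine.

For $Q\in\mathcal Q_\nu$ with center $x_Q$, let $0\le\zeta_Q\le1$ be a Lipschitz function equal to $1$ on $Q'$ and to $0$ on $\partial Q$, with $|\nabla\zeta_Q|\le4/\operatorname{side}(Q)$. Define
$$w_j=v_j+\zeta_Q\big(v_j(x_Q)+s_\nu^jJ(x-x_Q)-v_j\big)\quad\text{on }Q,$$
and $w_j=v_j$ outside the cubes. Then $\|w_j-v_j\|_\infty\le c2^{-n}$ and $|\nabla w_j|\le R'$, where $R'$ depends only on $d$ and $R$.

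We put $\varphi(x,\xi)=W(\xi)$ on the cubes $Q'$, and $\varphi(x,\xi)=((|\xi|-R')^+)^p$ elsewhere. On $Q'$ we have $\nabla w_j=s^j_\nu J$, so $P(w_j)=0$ and $s_Q(w_j)=s_\nu^j$. Each $Q$ lies in one cell of $\Pi_n$ and $w_j=v_j$ on $\partial Q$, so $\ell_i(w_j)=\ell_i(v_j)$. Lemma 3.6(b) now gives (a).

For arbitrary $u$, Lemma 3.5 and the first block of $a$ give
$$\|\operatorname{dist}(s(u),\{0,1\})\|_{L^1(V)}\le2\sum_\nu\sum_{Q\in\mathcal Q_\nu}|Q|\Big(|s_Q(u)-s_\nu(u)|+\operatorname{dist}(s_Q(u),\{0,1\})\Big)\le c\big(P(u)+\|a(u)\|_1\big).$$
By Lemma 3.6(c) and the second block, $\|Ds(u)-h_j\|_{L^1(I)}$ satisfies a bound of the same form for some $j$. The coordinates $1,\dots,k$ then control $Z(u)-z_j$. The coordinates in $I'$, together with the third block, control $\Pi_n(\nabla u-\nabla v_j)$. This proves (b). □

**Definition 3.8** A nonempty closed set $G\subset X\times Y$ is a *target* iff it is invariant under adding constants to the first component and
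$$G\subset X_R\times\{z\in Y_0:\|z\|\le R\}$$
for some $R$ and some finite dimensional subspace $Y_0\subset Y$.

**Theorem 3.9** *Let $d,N\ge2$, assume that $(Y,C)$ is not B-convex, and let $\bar\lambda$ be as in Lemma 3.4. For every target $G$ and every $L>0$ there is a sequence with uniform growth and $C$-quasiconvex integrands whose Γ-limit $\mathcal F$ satisfies:*

(a) *$G\subset\operatorname{gr}\mathcal F$;*

(b) *for every $(u,y)\in\operatorname{gr}\mathcal F$ there is $(v,z)\in G$ such that*
$$\bar\lambda(y-z)\ge L\|\nabla u-\nabla v\|_1,$$
*and such that $y=z$ if $\bar\lambda(y-z)=0$.*

*Proof* Let $(v_j,z_j)$ be a dense sequence in $G$. Let $P_n,a_n,Z_n$ be given by Proposition 3.7 for its first $n$ terms. The constant $c$ of that proposition does not depend on $n$.

Let $(U_n)$ be a decreasing base of neighborhoods of $\bar\lambda$ in $K$. Let $S_n$ be given by Lemma 3.4 for $U_n$ and for the space in which $a_n$ takes its values. Put
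$$F_n(u)=Z_n(u)+\Lambda\big(P_n(u)e+S_na_n(u)\big),\qquad\Lambda=\frac{(L+1)c}{\min\{\gamma,\bar\lambda(e)\}}.$$
The integrand of $F_n$ is $\Lambda\varphi_n(x,\xi)e$ plus an affine function of $\xi$ with uniformly bounded coefficients. Hence it is $C$-quasiconvex, and $(F_n)$ has uniform growth.

We pass to a subsequence which Γ-converges to some $\mathcal F$. By Proposition 3.7(a), each $(v_j,z_j)$ lies in $\operatorname{gr}\mathcal F$. This graph is closed, so (a) holds.

Let $(u,y)\in\operatorname{gr}\mathcal F$, and take $u_n\to u$, $y_n\to y$ with $F_n(u_n)\le y_n$. By (1), $\nabla u_n\rightharpoonup\nabla u$ in $L^p$. Hence $Z_n(u_n)$ and
$$\rho_n:=P_n(u_n)+\|a_n(u_n)\|_1$$
are bounded. Let $j_n$ be given by Proposition 3.7(b) for $u_n$. Along a further subsequence,
$$\rho_n\to\rho,\qquad Z_n(u_n)\to z',\qquad z_{j_n}\to z,\qquad v_{j_n}-\int_\Omega v_{j_n}\to v,$$
and $(v,z)\in G$. The operators $\Pi_n$ are symmetric and converge strongly to the identity on $L^{p/(p-1)}$. Therefore $\Pi_n(\nabla u_n-\nabla v_{j_n})\rightharpoonup\nabla u-\nabla v$, and
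$$\|\nabla u-\nabla v\|_1+\|z'-z\|\le c\rho.\tag{11}$$

Choose $\lambda_n\in U_n$ with $\lambda_n(S_na_n(u_n))\ge\gamma\|a_n(u_n)\|_1$. Then $\lambda_n\to\bar\lambda$ in the weak* topology. We apply $\lambda_n$ to $F_n(u_n)\le y_n$ and pass to the limit, obtaining $\bar\lambda(y-z')\ge(L+1)c\rho$. By (11),
$$\bar\lambda(y-z)\ge Lc\rho\ge L\|\nabla u-\nabla v\|_1.\tag{12}$$
If $\bar\lambda(y-z)=0$, then $\rho=0$. In that case $F_n(u_n)\to z$, so $z\le y$. Since $\bar\lambda$ is strictly positive, $y=z$. □

**Corollary 3.10** *Under the hypotheses of Theorem 3.9, each of the following properties is attained by the Γ-limit $\mathcal F$ of a sequence with uniform growth and $C$-quasiconvex integrands.*

(a) *Let $G\subset X\times\ker\bar\lambda$ be any target. Then $G$ is exactly the solution set of*
$$\min\{\bar\lambda(y):\ u\in X,\ y\in\mathcal F(u)\}.$$
*In particular the second components of its points belong to $\min_C\mathcal F(X)$.*

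(b) *Let $\Psi:X_R\to\mathbb R$ be any lower semicontinuous function with $|\Psi(u)-\Psi(v)|\le L\|\nabla u-\nabla v\|_1$ for some $L>0$. Then, for every $u\in X_R$,*
$$\Psi(u)e\in\min\nolimits_C\mathcal F(u)\qquad\text{and}\qquad\Psi(u)=\inf\{t:te\in\mathcal F(u)\}.$$

*Proof* (a) By Theorem 3.9, $\bar\lambda(y)\ge0$ on $\operatorname{gr}\mathcal F$, with equality exactly on $G$.

(b) The function $\Psi$ is bounded and invariant under adding constants. Hence
$$G=\{(v,te):\ v\in X_R,\ \Psi(v)\le t\le\sup\Psi\}$$
is a target. Theorem 3.9 gives $\Psi(u)e\in\mathcal F(u)$ for $u\in X_R$. For every $y\in\mathcal F(u)$ it also gives $v\in X_R$ such that
$$\bar\lambda(y)\ge\bar\lambda(e)\Psi(v)+L\|\nabla u-\nabla v\|_1\ge\bar\lambda(e)\Psi(u),$$
where we used $\bar\lambda(e)\le1$. Both assertions follow from the strict positivity of $\bar\lambda$. □

For spaces of continuous functions the same construction determines the whole set $\mathcal F(u)$.

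**Theorem 3.11** *Let $d,N\ge2$, let $Y=C[0,1]$ with the pointwise order, and let $e=1$. Let $G\subset X_R\times Y$ be a target and put $\mathcal G(u)=\{z:(u,z)\in G\}+C$. Assume that, for some $L>0$,*
$$\mathcal G(v)+L\|\nabla u-\nabla v\|_1\,e\subset\mathcal G(u)\qquad\forall u,v\in X_R.$$
*Then there is a sequence with uniform growth and $C$-quasiconvex integrands whose Γ-limit coincides with $\mathcal G$ on $X_R$.*

*Proof* We repeat the proof of Theorem 3.9 with $\Lambda=(L+1)c$ and $S_na=\sum_ia_iy_i$. Here $y_1,\dots,y_m\in C[0,1]$ have norm $1$ and are chosen so that $(y_1,\dots,y_m)$ takes every value in $\{\pm1\}^m$ on each interval $[(l-1)/n,l/n]$.

Let $u\in X_R$ and $y\in\mathcal F(u)$, and obtain $(v,z)\in G$ and (11) as before. Given $\tau\in[0,1]$, we can take for $\lambda_n$ the evaluation at a point within distance $1/n$ of $\tau$, with $\gamma=1$. So (12) holds for the evaluation at every $\tau$, with the same pair $(v,z)$. Thus $y\ge z+L\|\nabla u-\nabla v\|_1e$, and $y\in\mathcal G(u)$. The opposite inclusion follows from $G\subset\operatorname{gr}\mathcal F$ and $\mathcal F(u)+C\subset\mathcal F(u)$. □

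We conclude with the characterization announced in the introduction.

**Theorem 3.12** *The following assertions are equivalent:*

(i) *$(Y,C)$ is B-convex or $\min\{d,N\}=1$;*

(ii) *every Γ-limit of a sequence with uniform growth has the form* (7);

(iii) *every such Γ-limit has convex values;*

(iv) *every Γ-limit of a sequence with uniform growth and $C$-quasiconvex integrands has convex values.*

*In particular, if $C$ is normal and $d,N\ge2$, each of them holds iff the Banach space $Y$ is B-convex.*

*Proof* Theorem 3.2 shows that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (iv).

Suppose that (i) fails. Then $d,N\ge2$ and $Y$ is infinite dimensional, so there is $z\ne0$ in $\ker\bar\lambda$. We apply Corollary 3.10(a) to
$$G=\{\text{constant functions}\}\times\{z,-z\}.$$
The resulting set $\mathcal F(0)$ contains $z$ and $-z$ but not $0$. Hence (iv) fails. The last assertion follows from Remark 2.6. □
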